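# Finite-Size Efficiency of Index Strategies in Transplant Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donated lungs are scarce and cannot be stored. Zou, Lederer and Rabinowitz (2020) derived an upper bound on the long-term average life gain from transplantation and proposed an index strategy, leaving open how close the strategy comes to the bound. We study their model with patient arrival rate $\tau$ and a fixed, scarce supply of organs per patient. We assume bounded transition rates, a death hazard bounded away from zero, and bounded Lipschitz gains.

Suppose that waiting time is unlimited, or that the gain at the maximal waiting time is below the shadow price of an organ. Then the index strategy is within $O(\tau^{-1/2})$ of the bound at every scarce supply, within $O(\tau^{-2/3})$ at almost every scarce supply, and within $O(\tau^{-1})$ where the bound is locally affine. We also sharpen the bound itself, even for rules that know all arrival times in advance. The two estimates agree up to a constant factor at every corner of the bound, and whenever the index falls at a positive rate near the shadow price. Each of the three rates occurs.

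Without the condition on the maximal waiting time, the index strategy can lose nearly all of the attainable gain. A history-dependent rule that may decline organs still comes within $O(\tau^{-1/2})$ of the bound, for any fixed number of organ types.

## 1. Introduction

### 1.1 The Upper Bound and the Index Strategy

A donated lung must be transplanted within hours, and there are fewer lungs than candidates. Zou, Lederer and Rabinowitz (2020), henceforth ZLR, modeled the waiting list with Poisson arrivals of patients and organs, and with Markov health trajectories whose rates depend on waiting time.

Their main theorem solves a relaxed problem in which supply is constrained only on average. Its value bounds the life gain of every fair allocation rule. They also showed that the optimal set of (state, waiting time) pairs grows with the supply, which defines a priority index.

The relaxation ignores the need to have a suitable patient on the list when an organ arrives. The evidence that this matters little was a simulation, which gave an average total life of 1839 days against a bound of 1881. It was not shown that the index strategy, or any other, approaches the bound in a large system.

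### 1.2 Previous Studies on Asymptotic Optimality

For transplant queues with finitely many patient classes, Khademi and Liu (2021) showed that rules built from a fluid control problem are asymptotically optimal. The long-run average criterion is treated in *Ergodic control of bipartite matching queues with class change and matching failure* (Stochastic Systems, doi:10.1287/stsy.2022.0008). Related priority rules for queues with abandonment are due to Atar, Giat and Shimkin (2010) and Bassamboo and Randhawa (2016).

The ZLR index is of the kind introduced by Whittle (1988) for restless bandits. Such indices are asymptotically optimal under a global attractor assumption (Weber and Weiss, 1990; Verloop, 2016), exponentially fast in non-degenerate cases (Gast, Gaujal and Yan, 2023). Hong et al. (2024, 2026) avoid that assumption by using other policies. With $N$ arms they obtain gaps of $O(N^{-1/2})$, and of $O(N^{-1})$ under non-degeneracy and local stability. These studies have finite state spaces, whereas waiting time is continuous.

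Liu, Zhang and Zhang (2026) proved a square-root rate for an index rule in vehicle charging, by comparison with a fixed cutoff. The exponent $2/3$ is known in dynamic pricing for queues (Kim and Randhawa, 2018; Varma et al., 2023), where it is attained by prices tuned to the size of the system.

Our proofs borrow three general ideas:

- the representation of a reward as an expected future supremum (Bank and El Karoui, 2004; El Karoui and Meziou, 2008);
- Lagrange multipliers that depend on exogenous randomness (see Brown and Zhang, 2022);
- the Harris–FKG inequality (Last and Penrose, 2017).

### 1.3 Overview of Model and Results

We use the ZLR model under the regularity assumptions (2.1), with scarce organs. From the curvature of their bound $U$ we define a rate $r(\tau)$, and we prove two kinds of estimates.

First, the index strategy is within $O(r(\tau))$ of $U$, provided that the horizon on waiting time is infinite or the gain at the horizon is below the shadow price. No attractor or non-degeneracy assumption is needed, and the strategy uses neither arrival rate. The key step is a queue length bound that survives when patients repeatedly gain and lose priority.

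Second, we subtract an explicit correction from $U$ that holds for all rules. The shortfall is at least of order $r(\tau)$ at corners of $U$, and whenever the index falls near the shadow price in the sense of Definition 3.2. In these cases, under the same proviso on the horizon, the index strategy has the smallest possible order of loss.

Section 2 describes the waiting list. Section 3 sharpens the upper bound, and Section 4 analyzes the index strategy. Section 5 treats multiple organ types and arbitrary horizons. Section 6 gives examples. Proofs are in the Appendix.

## 2. The Waiting List

Patients and organs arrive in independent Poisson processes with intensities $\tau$ and $\rho=\theta\tau$. Patients have independent, identically distributed counterfactual trajectories $X(s)$, indexed by waiting time. The process $X$ is Markov on $\{0,1,\dots,n\}$ with measurable rates $q_{ij}(s)$. It starts in a live state and enters the death state $0$ at time $\zeta$.

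A transplant in state $i$ at waiting time $s$ gives an expected life gain $\mu_i(s)$, which is $\tilde\mu_i(s)$ in ZLR. Write $G_s=\mu_{X(s)}(s)$. Throughout, we assume that there are positive constants such that, for all live states,

$$
q_{i0}(s)\ge \underline q,\qquad \sum_{j\ne i}q_{ij}(s)\le \bar q,\qquad |\mu_i(s)|\le B,\qquad |\mu_i(s)-\mu_i(t)|\le B'|s-t|. \tag{2.1}
$$

Put

$$
R=B+(B'+2\bar qB)/\underline q,\qquad L=B'+2\bar qR,\qquad b=\underline q/\bar q .
$$

Patients leave the list at transplantation, at death, or on reaching the horizon $T\in(0,\infty]$. ZLR take $T$ finite. In that case we extend the trajectories beyond $T$ for bookkeeping: after $T$ the gains are frozen, and the only transition is death, at rate $\underline q$.

An allocation rule is **admissible** if each decision depends only on the trajectories up to the present, on independent randomization, and on the arrival times of all patients and organs, including future ones. It may decline organs. Every fair rule of ZLR is admissible.

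The list starts empty, and the objective is

$$
J=\limsup_{t\to\infty}\frac1{\tau t}\,E[\text{total gain from transplants up to calendar time }t].
$$

Let $J^*$ be its supremum over admissible rules. In asymptotic statements the patient model and $\theta$ are fixed and $\tau\to\infty$. The letters $\kappa$ and $K$ denote positive constants that do not depend on $\tau$.

## 3. Optimizing the Average Expected Life Gain

### 3.1 Formulation of the Relaxed Problem

A *transplant time* is a possibly randomized stopping time $\sigma$ of one trajectory, with values in $[0,\zeta)\cup\{\infty\}$. The transplantation rates of ZLR are the measures $P(\sigma\in ds,\,X(\sigma)=i)$, and their upper bound is

$$
U(\theta)=\sup\{E[G_\sigma;\sigma<\infty]:\ P(\sigma<\infty)\le\theta\}.
$$

Requiring finite transplant times to be less than $T$ does not change this supremum; see the Appendix.

For a penalty $c$, define

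$$
V_i^c(s)=\sup_{\sigma\ge s}E[G_\sigma-c;\ \sigma<\infty\mid X(s)=i],\qquad
\varphi_i(s)=\max\{c: V^c_i(s)=\mu_i(s)-c\}.
$$

The index $\varphi_i(s)$ is the penalty at which $(i,s)$ enters the allocable set of ZLR. We count indifference as allocable, and we allow negative penalties so that every pair is ranked.

Let $I_s=\varphi_{X(s)}(s)$, with $I_s=-\infty$ after death. Set

$$
M=\sup_{s\ge0}I_s,\qquad M_s=\sup_{u>s}I_u,\qquad M_\infty=-\infty,\qquad \sigma_c=\inf\{s:I_s\ge c\}.
$$

Let $m(u)=\inf\{c:P(M>c)\le u\}$ for $0<u<1$, with $m(u)=R$ for $u\le0$ and $m(u)=-R$ for $u\ge1$.

Organs are **scarce** if $0<\theta<\theta_0:=P(M>0)$. The shadow price $c^*=m(\theta)$ is then positive. The next proposition restates the ZLR solution in the form of Bank and El Karoui.

**Proposition 3.1.** *The index satisfies $|\varphi_i|\le R$. For every transplant time, $E[G_\sigma;\sigma<\infty]=E[M_\sigma;\sigma<\infty]$. If organs are scarce, then*

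$$
U(\theta)=E(M-c^*)^++c^*\theta=\int_0^\theta m(u)\,du .
$$

Thus $m$ is the right derivative of $U$. Define

$$
\Delta(\delta)=m(\theta-\delta)-m(\theta+\delta),\qquad
r(\tau)=\inf_{0<\delta\le1}\Big\{\delta\Delta(\delta)+\frac1{\tau\delta}\Big\}.
$$

The bound has a corner at $\theta$ exactly when $\Delta(0+)>0$.

### 3.2 A Sharper Upper Bound

**Definition 3.2.** The index is *falling at $\theta$* if there are $a,\gamma>0$ such that, for all $i$ and $s<t$,

$$
\varphi_i(s)\le c^*+\gamma\quad\Longrightarrow\quad \varphi_i(t)\le\max\{\varphi_i(s)-a(t-s),\ c^*-\gamma\}.
$$

Under this condition, a patient can rise to the shadow price only through a change of state.

**Theorem 3.3.** *Let organs be scarce and $T\le\infty$.*

1. *Put $\delta=\frac1{120}\sqrt{\theta\underline q/\tau}$. If $\theta\tau\ge\underline q/2$ and $\theta+\delta<\theta_0$, then*
$$J^*\le U(\theta)-\delta\Delta(\delta).$$
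2. *If the index is falling at $\theta$, then for all large $\tau$,*
$$J^*\le U(\theta)-\kappa\, r(\tau).$$

The ZLR bound charges a constant price for organs. Theorem 3.3 comes from charging more in the periods when fewer organs happen to arrive.

## 4. Allocation Strategy

The **index strategy** gives each organ to the listed patient with the largest index. Ties go to the patient who has waited longest. This rule is fair in the sense of ZLR. Let $J^I$ be its average gain.

**Theorem 4.1.** *Let organs be scarce. For all $\tau>0$ and $\delta>0$,*

$$
J^I\ \ge\ U(\theta)-2\delta\Delta(\delta)-\frac{20L}{\tau\delta}-e_T .
$$

*Here $e_T=0$ if $T=\infty$. If $T<\infty$, one may take $e_T=2R\,P(\zeta>T)$. If also $g=m(\theta+\delta)-\max_i\mu_i(T)>0$, one may instead take $e_T=18RL/(g\tau\delta)$.*

The two main terms have a simple interpretation. Misjudging a marginal fraction $\delta$ of patients costs about $\delta\Delta(\delta)$. The patients clearly above the margin form a queue with spare capacity $\delta$, and wait for a time of order $1/(\tau\delta)$. The same strategy satisfies the inequality for every $\delta$.

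Call the horizon **inactive** if $T=\infty$ or $\max_i\mu_i(T)<c^*$.

**Corollary 4.2.** *Let organs be scarce and the horizon inactive. Then $U(\theta)-J^I=O(r(\tau))$. In particular:*

1. *$U(\theta)-J^I$ is $O(\tau^{-1/2})$ for every such $\theta$, and $O(\tau^{-2/3})$ for almost every such $\theta$. It is $O(\tau^{-1})$ if $U$ is affine near $\theta$.*
2. *If $U$ has a corner at $\theta$, both $U(\theta)-J^I$ and $U(\theta)-J^*$ have exact order $\tau^{-1/2}$. Otherwise both are $o(\tau^{-1/2})$.*
3. *If the index is falling at $\theta$, then*
$$U(\theta)-J^I\ \asymp\ U(\theta)-J^*\ \asymp\ r(\tau).$$
*When $\Delta(\delta)\asymp\delta^\beta$ as $\delta\downarrow0$, this order is $\tau^{-(1+\beta)/(2+\beta)}$.*

The strategy does better when some patients drift upward through the shadow price, since they can be kept waiting at little cost.

**Definition 4.3.** The index is *rising at $\theta$* if there are $a,\gamma,\pi_0,t_0>0$ with the following properties.

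1. Each function $\max\{\varphi_i,c^*-\gamma\}$ is $a$-Lipschitz.
2. On $[c^*-\gamma,c^*+\gamma]$, the law of $M$ has a density bounded away from $0$ and $\infty$.
3. Whenever $|c-c^*|\le\gamma/2$, the following event has probability at least $\pi_0$: $\sigma_c<\infty$, $I_{\sigma_c}=c$, and on $(\sigma_c,\sigma_c+t_0]$ there is no transition and $I\ge c$.

**Theorem 4.4.** *Let organs be scarce, the horizon inactive, and the index rising at $\theta$. For all large $\tau$,*

$$
\frac\kappa\tau\le U(\theta)-J^*\le U(\theta)-J^I\le \frac{K\log\tau}{\tau}.
$$

## 5. Matching of Multiple Organ Types

Let $N_o\ge1$ organ types arrive independently at rates $\theta_j\tau$, with gains $\mu_i^{(j)}$ that satisfy (2.1). The ZLR bound $U$ is now the supremum of the expected gain over transplant times and types chosen at those times. Type $j$ may be used with probability at most $\theta_j$.

**Theorem 5.1.** *For every $T\le\infty$, all supplies, and all $\tau>BN_o/(2LT^2)$,*

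$$
U-3\sqrt{BLN_o/\tau}\ \le\ J^*\ \le\ U .
$$

Under (2.1), the ZLR bound is therefore always the limit of $J^*$. The rule in the proof does not use future arrival times. It does use patients' histories and may decline organs, so it is not fair in the sense of ZLR.

## 6. Comparison of Allocation Strategies

In these examples every death rate equals $1$, and $T=\infty$ unless stated otherwise.

### 6.1 Two Lists with the Same Bound

In the first list, patients arrive in state 1 and move irreversibly to state 2 at rate $1$. Let $\mu_1=0$ and $\mu_2(s)=(1+e^{-2s})/2$. Then $\varphi_1\le0$ and $\varphi_2=\mu_2$. The probability of moving by time $s$ is $1-\mu_2(s)$, so $m(u)=1-u$ for $u<1/2$.

Hence $U(\theta)=\theta-\theta^2/2$, and the index is falling at every $\theta\in(0,1/2)$. On this whole interval, both the best rule and the index strategy lose exactly order $\tau^{-2/3}$. The same holds for any finite $T$ with $\mu_2(T)<1-\theta$. Thus the almost-everywhere rate in Corollary 4.2 cannot be improved by any rule.

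In the second list there is one live state, with $\mu(s)=1-e^{-s}/2$. The drift of the net reward at penalty $c$ is $c-(1-e^{-s})$, so $\varphi(s)=1-e^{-s}$ and $M$ is uniform on $(0,1)$. Again $U(\theta)=\theta-\theta^2/2$. Now the index is rising, and the loss is $O(\tau^{-1}\log\tau)$. The function $U$ alone therefore does not determine the rate.

### 6.2 The Extreme Rates

Take two equally likely live states with no transitions between them, and constant gains $2$ and $1$. Then $U$ has a corner at $\theta=1/2$, where the loss has order $\tau^{-1/2}$.

Take instead one live state with $\mu(s)=e^{-s}$. Then $M=1$ and the index is falling, so the loss has order $\tau^{-1}$ for every $\theta\in(0,1)$.

### 6.3 An Active Horizon

Take $T=1$ and two equally likely live states with no transitions between them. Let $\mu_1=\alpha\in(0,1)$ and $\mu_2(s)=e^{s-1}$. Then $\varphi_1=\alpha$. In state 2, waiting until the horizon is a matter of indifference at $c=0$, and is strictly better than transplanting at once for $c>0$. Hence $\varphi_2(s)=0$ for $s<1$, while $\varphi_2(1)=1$.

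For $\theta<1/(2e)$ we get $U(\theta)=\theta$, and $J^*\to\theta$ by Theorem 5.1. The index strategy, however, always prefers state 1. The state 1 patients who arrived in the last unit of time and would still be alive are Poisson in number, with mean $\tau(1-e^{-1})/2>\theta\tau$. With probability tending to one they outnumber the organs of that period. Therefore $J^I\to\alpha\theta$, an arbitrarily small fraction of the optimum. A horizon term is thus necessary in Theorem 4.1.

## 7. Concluding Remarks

Under (2.1), with scarce organs and an inactive horizon, the index strategy approaches the ZLR bound at the rate $r(\tau)$ or faster. At corners of the bound, and for falling indices, neither abandoning fairness nor knowing future arrival times can improve the order of its loss.

Several questions remain. Theorem 4.4 leaves a logarithmic gap, and the falling and rising cases are not exhaustive. We have not analyzed the three-stage ZLR ranking for multiple organ types. Our constants are not optimized and do not replace simulation at present list sizes.

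## Appendix: Proofs of Main Technical Results

### Proof of Proposition 3.1

*The horizon.* Let $0<u<T<\infty$. If a patient is alive and untransplanted at $T-u$, simulate an independent continuation of the trajectory and of the stopping rule. Transplant at once if the copy is ever transplanted, and otherwise never. This preserves the probability of transplantation and changes the expected gain by at most $(B'+2B\bar q)u\le Lu$. So the extension beyond $T$ changes neither $U$ nor $V_i^c(s)$ for $s<T$.

*The stopping problem.* For Lipschitz functions $F_1,\dots,F_n$ and $F_0=0$, Dynkin's formula holds with generator

$$
\mathcal LF_i=F_i'+\sum_{j\ne i}q_{ij}(F_j-F_i).
$$

Put $Y_i^c=\mu_i-c$ for $i\ge1$, and $Y_0^c=V_0^c=0$. Then $|\mathcal LY^c|\le L$ for $|c|\le R$, and $\mathcal LY^{-R}\le0$. Immediate stopping is thus optimal at $c=-R$. Also $V^c\ge0$, and $V_i^c+c$ is continuous and nondecreasing in $c$. It follows that $-R\le\varphi_i\le B$, and that $V_i^c=Y_i^c$ exactly when $\varphi_i\ge c$.

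By Dynkin's formula, postponing all stops in $[s,t)$ to time $t$ changes the expected reward by $O(t-s)$. A transition occurs in that interval with probability at most $\bar q(t-s)$. Hence $V_i^c$ is Lipschitz in $s$, the set $\{\varphi_i\ge c\}$ is closed, and $I_{\sigma_c}\ge c$ when $\sigma_c<\infty$.

We use the following standard fact (Peskir and Shiryaev, 2006, Theorem 2.2). Let a bounded reward process be right-continuous, and left-continuous along increasing stopping times. If the first time at which value equals reward is finite, then it is optimal, and the value process stopped there is a martingale. Here that time is $\sigma_c\wedge\zeta$.

*The representation.* Start from $(i,s)$, and define $M$ and $\sigma_c$ from that point. The function $c\mapsto V_i^c(s)$ is convex, vanishes for $c\ge B$, and has subgradient $-P(\sigma_c<\infty)$. Since $\{M>c\}\subseteq\{\sigma_c<\infty\}\subseteq\{M\ge c\}$, integration gives $V_i^c(s)=E(M-c)^+$.

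Apply this at time $t>s$ with $c=-R$, and let $t\downarrow s$. Continuity of $V$ shows that $M_s=M$ almost surely. By the strong Markov property, at every finite stopping time,

$$
E[(M_\sigma-c)^+\mid\mathcal F_\sigma]=V^c_{X(\sigma)}(\sigma). \tag{A.1}
$$

Taking $c=-R$ gives $G_\sigma=E[M_\sigma\mid\mathcal F_\sigma]$ on $\{\sigma<\zeta\}$.

As $M_\sigma\le M$ and $c^*>0$, we obtain $U(\theta)\le E(M-c^*)^++c^*\theta=\int_0^\theta m$. If $c$ is not an atom of $M$, then $\sigma_c$ is finite with probability $P(M>c)$ and gains $E[M;M>c]$. Mixing two such times, with levels tending to $c^*$ from either side, gives equality. ∎

We record a consequence. For $|c|\le R$, $Z_s=(M_s-c)^+$ and bounded predictable $H\ge0$,

$$
E\int_{(0,\infty)}H_s\,(-dZ_s)\le L\,E\int_0^\infty H_s1\{I_s\ge c\}\,ds. \tag{A.2}
$$

Indeed, the left side equals $E\int H_s(-\mathcal LV^c_{X(s)}(s))\,ds$. This follows from (A.1) and Dynkin's formula when $H$ is the indicator of a stochastic interval $(\sigma,\sigma']$, and in general by a monotone class argument. On the open set $\{\varphi_i<c\}$, the martingale property gives $\mathcal LV_i^c=0$ almost everywhere. On its complement, $V_i^c=Y_i^c$, their derivatives agree almost everywhere, and $V_j^c\ge Y_j^c$ for all $j$. There $\mathcal LV_i^c\ge\mathcal LY_i^c\ge-L$.

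### Proof of Theorem 3.3

For a price $c$ and a transplant time $\sigma$, define the loss

$$
\Lambda=(M-c)^+-(M_\sigma-c)1\{\sigma<\infty\}\ge0 .
$$

By Proposition 3.1, $E[G_\sigma-c;\sigma<\infty]=E(M-c)^+-E\Lambda$.

Two facts follow from (2.1). First, at any stopping time before death, the next transition is death with conditional probability at least $b$. Second, compensating the death time gives, for transplant times $\nu,\sigma$ and on $\{\nu<\infty\}$,

$$
P(\nu<\zeta\le\sigma\mid\mathcal F_\nu)\ge\underline q\,E[(\sigma\wedge\zeta-\nu)^+\mid\mathcal F_\nu]. \tag{A.3}
$$

Write $c_+=m(\theta-\delta)$ and $c_-=m(\theta+\delta)$. For $c_-\le c\le c_+$, the definition of $m$ gives

$$
P(c_-<M<c_+)\le2\delta,\qquad E(M-c)^++c\theta\le U(\theta)+\delta|c-c^*|. \tag{A.4}
$$

**Lemma A.1.** *Let $c\ge\eta\ge0$ and $\rho h\ge1$. For a function $e$ with $|e|\le\eta$ and Lipschitz constant at most $2\eta/h$, put $e(\infty)=0$ and $A=e(\sigma_c)-e(\sigma)$. Let $\Xi$ be the supremum of $E[A-\Lambda]$ over such functions and all transplant times. Then*

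$$
J^*\le E(M-c)^++c\theta+\Xi-\frac\eta8\sqrt{\frac{\theta}{\tau h}} .
$$

*Proof.* Divide calendar time into blocks of length $h$. For a block containing $O$ organs, put $\xi=1\{O\le\rho h\}-P(O\le\rho h)$. At relative position $u\in[0,1]$ in the block, set the price

$$
C=c+2\eta\,\xi\min(u,1-u).
$$

This price is nonnegative and $(2\eta/h)$-Lipschitz. It lies within $\eta$ of $c$ and has mean $c$ at each fixed time.

The second and fourth central moments of $O$ are $\rho h$ and at most $4(\rho h)^2$. Hölder's inequality gives $E|O-\rho h|\ge\sqrt{\rho h}/2$. The sum of $C-c$ over the organs of a block therefore has mean

$$
\tfrac\eta2E[O\xi]=-\tfrac\eta4E|O-\rho h|\le-\tfrac\eta8\sqrt{\rho h}.
$$

The total gain up to time $t$ is at most the total price of all organs up to $t$, plus the recipients' gains net of price. Consider a patient arriving at $t_1\le t$, and condition on everything except that patient's trajectory. The waiting time at transplantation, set to $\infty$ if there is none by time $t$, is then a transplant time. The function $e(s)=C(t_1+s)-c$ is fixed. So the conditional net gain is at most

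$$
E(M-c)^++\Xi-Ee(\sigma_c).
$$

The last term averages to zero over the organ process. Sum over patients, divide by $\tau t$, and let $t\to\infty$. ∎

*Part 1.* Take $h=2/\underline q$. Let $S$ be the event that exactly one of $\sigma,\sigma_c$ is finite. By (A.3), applied to their minimum and maximum,

$$
EA\le\eta P(S)+\eta\underline q\,E[|\sigma-\sigma_c|;\ \text{both finite}]\le2\eta P(S).
$$

On $S$ we have $\Lambda\ge|M-c|$. Hence $\Xi\le E(2\eta-|M-c|)^+$.

Choose $c=(c_-+c_+)/2$ and $\eta=\Delta(\delta)/4$. Then $c\ge\eta$, because $c_->0$. By (A.4), $\Xi\le\delta\Delta(\delta)$, and the lemma yields

$$
J^*\le U(\theta)+\Big(\frac32-\frac{120}{32\sqrt2}\Big)\delta\Delta(\delta)\le U(\theta)-\delta\Delta(\delta).
$$

*Part 2.* There are three cases.

**Case 1: $\Delta(0+)>0$.** Since $r(\tau)=O(\tau^{-1/2})$, Part 1 gives the claim.

**Case 2: $\Delta(0+)=0$ and $\Delta(\delta)>0$ for all $\delta>0$.** Suppose that $z>0$ and $[c-z,c+z]\subseteq[c^*-\gamma/2,c^*+\gamma/2]$. Set

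$$
\eta=bz/8,\qquad \alpha=\min(ab/4,\ \underline q\gamma/8),\qquad h=2\eta/\alpha .
$$

We claim that

$$
\Xi\le\tfrac z4\,P(|M-c|\le z). \tag{A.5}
$$

Let $\nu=\sigma_{c-z}$, let $\nu'$ be the first transition time after $\nu$, and put $F=\{\nu<\infty,\ I_\nu\le c+z\}$. If $F$ occurs and the next transition is death, then $|M-c|\le z$, because the index is falling. Since $A\le2\eta$,

$$
E[A;F]\le2\eta P(|M-c|\le z)/b,
$$

which is the right side of (A.5).

Outside $F$ we have $\sigma_c=\nu$, so $A=0$ unless one of the following four events occurs. We show that each contributes at most $E\Lambda/4$ to $EA$.

(i) *$\sigma<\nu$.* With conditional probability at least $b$, the next transition after $\sigma$ is death. Then $M_\sigma\le c-z$ and $\Lambda\ge z$. The event thus has probability at most $E\Lambda/(bz)$, and $A\le bz/4$.

(ii) *$\nu<\infty$, $I_\nu>c+z$ and $\sigma\ge\nu'$.* Compare the compensators of deaths and of all transitions on $(\nu,\sigma\wedge\nu']$. At least a fraction $b$ of this event's probability comes from death at $\nu'$. In that case $\sigma=\infty$ and $\Lambda\ge z$. Conclude as in (i).

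(iii) *$\nu<\sigma<\nu'$ and $I_\nu>c^*+\gamma$.* Here $A\le\alpha(\sigma-\nu)$. A patient with $I_\nu>c^*+\gamma$ who dies untransplanted has $\Lambda\ge\gamma/2$. By (A.3), the contribution is at most $2\alpha E\Lambda/(\underline q\gamma)$.

(iv) *$\nu<\sigma<\nu'$ and $c+z<I_\nu\le c^*+\gamma$.* With conditional probability at least $b$, the next transition after $\sigma$ is death. Then $\Lambda=M-M_\sigma\ge\min\{a(\sigma-\nu),z\}$. On the other hand, $A\le\frac b4\min\{a(\sigma-\nu),z\}$.

This proves (A.5).

Now let $\delta_\tau=\sup\{\delta\le1:\tau\delta^2\Delta(\delta)\le1\}$. Then $\delta_\tau\to0$, and letting $\delta\uparrow\delta_\tau$ shows that $r(\tau)\le2/(\tau\delta_\tau)$. Put

$$
\delta=2\delta_\tau,\qquad k=\sqrt{\theta\alpha b}/32,\qquad \chi=\min(1/6,\ k^2/16),\qquad z=\frac{\chi}{\tau\delta^2}.
$$

For large $\tau$ we have $6z\le\Delta(\delta)\to0$. One of the two choices $c=c^*\pm3z/2$ therefore gives $[c-z,c+z]\subset(c_-,c_+)$. Also $\rho h=\theta b\chi/(4\alpha\delta^2)\to\infty$, so all the hypotheses above hold for large $\tau$. Lemma A.1, (A.4) and (A.5) give

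$$
U(\theta)-J^*\ge k\sqrt{z/\tau}-2z\delta=\frac{k\sqrt\chi-2\chi}{\tau\delta}\ge\frac{\chi}{\tau\delta_\tau}\ge\frac\chi2\,r(\tau).
$$

**Case 3: $\Delta(\delta)=0$ for some $\delta>0$.** Here $r(\tau)=O(1/\tau)$. Use the constant price $c^*$, and stop the rule at time $t$. Let $W$ be the expected number of unused organs, and let $\Sigma$ be the expected sum of the losses of the patients who arrive by time $t$. The expected gain is exactly

$$
\tau tU(\theta)-c^*W-\Sigma .
$$

Patient arrivals and counterfactual transitions together have intensity at most $\tau(1+1/b)$. Put $u=1/(2\tau(1+1/b))$. In expectation, at least $\rho t/2$ organs arrive with no such event in the preceding $u$ units of time. Each is unused, or goes to a patient whose state was constant on $[\sigma-u,\sigma]$.

If such a recipient has $I_{\sigma-u}\le c^*+\gamma$, then with conditional probability at least $b$,

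$$
\Lambda=\max(M,c^*)-M_\sigma\ge\min(au,\gamma).
$$

Otherwise $\sigma-\sigma_{c^*+\gamma}\ge u$. By (A.3), a patient is a recipient of this second kind with probability at most $E\Lambda/(\gamma\underline qu)$. Thus

$$
\frac{\rho t}2\le W+\Big(\frac1{b\min(au,\gamma)}+\frac1{\gamma\underline qu}\Big)\Sigma\le W+K\tau\Sigma
$$

for large $\tau$. Hence $c^*W+\Sigma\ge\kappa t$, and $U(\theta)-J^*\ge\kappa/\tau$. ∎

### Proof of Theorem 4.1

*An auxiliary list.* Fix $|c|\le R$. The **$c$-list** has no removals at $T$. It ranks patients as the index strategy does, but declines an organ unless some patient is *eligible*, meaning that $I_s\ge c$.

Run all arrivals on the whole time axis. Since $E\zeta<\infty$, there are arbitrarily early and late times at which nobody is alive, even without transplants. This defines stationary versions of both lists. A list started empty eventually coincides with its stationary version, so $J^I$ may be computed in stationarity.

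If one list contains another, an organ arrival preserves the inclusion. Indeed, if the top patient of the larger list belongs to the smaller one, that patient is also its top patient. By induction:

- the $c$-list contains the list of the index strategy;
- the $c$-list grows when patients are added or organs are deleted.

Call a functional *increasing* if it has the second property. We use two facts about Poisson processes (Last and Penrose, 2017, Theorems 4.1 and 20.4).

The Mecke formula computes an expected sum over points by adding one point to the process and integrating against its intensity. The Harris–FKG inequality states that two square-integrable functionals, both increasing in the points of a given set and decreasing in the remaining points, have nonnegative covariance. It applies here because the list size is dominated by a Poisson variable.

Add a *tagged* patient with an independent trajectory, and let $\hat\sigma$ be that patient's waiting time at transplantation in the $c$-list. Until then, the tagged patient has no effect on the others, and is passed over exactly when ineligible or outranked. For a fixed trajectory, remaining untransplanted is therefore an increasing event. Given all the other input, $\hat\sigma$ is a transplant time.

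Let $Q$ be the number of eligible patients on the $c$-list at time $0$, and put $\varepsilon=\varepsilon_c=\theta P(Q=0)$. The Mecke formula gives

$$
P(\hat\sigma<\infty)=\theta-\varepsilon,\qquad EQ=\tau E\int_0^{\hat\sigma}1\{I_s\ge c\}\,ds. \tag{A.6}
$$

Let $D=\sup\{s:I_s\ge c\}$, with $\sup\emptyset=0$. At time $0$ and at organ arrivals, eligible patients almost surely have waiting time less than $D$. Put

$$
p=P(D>0),\qquad \ell=P(D>0,\ \hat\sigma=\infty)=p-\theta+\varepsilon .
$$

Note that $P(M>c)\le p\le P(M\ge c)$. Call a listed patient *dormant* if the patient is ineligible and has waiting time less than $D$. Let $Q'$ be the number of dormant patients at time $0$.

**Lemma A.2.** *For $x>0$ and $\delta>0$:*

(a) $\varepsilon\,EQ\le\theta-\varepsilon$.

(b) $E[(M-c)^+-(M_{\hat\sigma}-c)^+]\le L\,EQ/\tau$.

(c) $\varepsilon\le(\theta-P(M\ge c+x))^++\sqrt{L/(\tau x)}$.

(d) *If $P(M\ge c+x)\ge\theta+\delta$, then $\varepsilon\le9\delta y^{-1}e^{-y/48}$, where $y=\tau\delta^2x/L$.*

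Part (a) is an equality for the M/M/1 queue. Here it holds however often patients lose and regain eligibility.

*Proof.* Give each patient a weight $w_s\in[0,1]$, determined by the patient's whole trajectory. Assume that it is right-continuous, nonincreasing, and zero for $s\ge D$. For real $\lambda$, let $f=\exp(\lambda\sum w)$, where the sum is over the $c$-list at time $0$. Let $w^*$ be the weight of the top patient.

For a fixed tagged trajectory, set

$$
H_s=E[f;\ \text{the tagged patient, arriving at }-s,\text{ is not transplanted before }0].
$$

Here $f$ is computed without the tagged patient. The process $H$ is bounded. It is predictable because $H_s$ is a measurable function of $s$ and the trajectory on $[0,s)$.

As calendar time runs, $f$ is stationary and changes in three ways: patients arrive, patients are transplanted, and weights decrease. Almost surely no two of its jumps from different patients or arrivals coincide. Its total variation on a unit interval is integrable, by the Poisson bound on the number of patients involved. Its expected increment is zero, so the Mecke formula gives

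$$
E[e^{\lambda w_0}-1]\,Ef+\theta E[f(e^{-\lambda w^*}-1);Q>0]+E\int_{(0,\infty)}H_s\,d(e^{\lambda w_s})=0. \tag{A.7}
$$

(a) Take $w_s=1\{s<D\}$ and $\lambda>0$, so that $f=e^{\lambda(Q+Q')}$ is increasing. By Harris–FKG, $E[H_D;D>0]\ge\ell\,Ef$. Dividing (A.7) by $e^\lambda-1$ gives

$$
\theta E[f;Q>0]\le e^\lambda(p-\ell)Ef=e^\lambda(\theta-\varepsilon)Ef .
$$

The two sides agree at $\lambda=0$. Comparing their right derivatives there,

$$
\theta EQ+\theta E[Q';Q>0]\le(\theta-\varepsilon)(1+EQ+EQ').
$$

By Harris–FKG again, $\theta E[Q';Q>0]\ge(\theta-\varepsilon)EQ'$. Subtracting proves (a).

(b) Condition on the other input, apply (A.2) to $1\{s\le\hat\sigma\}$, and use (A.6).

(c) The left side of (b) is at least

$$
xP(M\ge c+x,\ \hat\sigma=\infty)\ge x\big(P(M\ge c+x)-\theta+\varepsilon\big).
$$

Multiplying by $\varepsilon$ and using (a), we get $\varepsilon\,(P(M\ge c+x)-\theta+\varepsilon)\le L/(\tau x)$. This implies (c).

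(d) Take

$$
w_s=\tfrac12\,1\{s<D\}+\tfrac12\min\{(M_s-c)^+/x,\ 1\},
$$

and apply (A.7) with exponent $-\lambda$, where $\lambda=\delta/6\le1/6$. Now $f=\exp(-\lambda\sum w)$ is decreasing. We estimate the three terms, each divided by $\lambda$.

Since $Ew_0\ge(p+\theta+\delta)/2$, the arrival term satisfies

$$
\lambda^{-1}E[1-e^{-\lambda w_0}]\ge(p+\theta+\delta-\lambda)/2 .
$$

Since $e^\lambda-1\le\lambda(1+\lambda)$, the transplant term is at most

$$
(\theta+\lambda)Ef-\theta E[f;Q=0].
$$

For the last term, use $d(e^{-\lambda w})\le\lambda(-dw)$. Harris–FKG gives $E[H_D;D>0]\le\ell\,Ef$. The Mecke formula gives $E\int H_s1\{I_s\ge c\}ds\le e^\lambda E[Qf]/\tau$. By (A.2), the last term is therefore at most

$$
\frac\ell2Ef+\frac{e^\lambda L}{2x\tau}E[Qf].
$$

Substitute these bounds, together with $\ell=p-\theta+\varepsilon$ and $e^\lambda\le2$. The result is

$$
2\theta E[f;Q=0]-\varepsilon Ef\le E\Big[\Big(\frac{2LQ}{x\tau}-\frac\delta2\Big)f\Big].
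$$

By Harris–FKG, $\varepsilon Ef\le\theta E[f;Q=0]$, so the left side is at least $\theta E[f;Q=0]$.

Let $f_0$ be the factor of $f$ contributed by the dormant patients. It is decreasing and equals $f$ on $\{Q=0\}$. Eligible patients have weight at least $1/2$, so $f\le f_0e^{-\delta Q/12}$. One more application of Harris–FKG yields

$$
\varepsilon Ef_0\le\theta E[f_0;Q=0]\le Ef_0\cdot\sup_{v\ge0}\Big(\frac{2Lv}{x\tau}-\frac\delta2\Big)e^{-\delta v/12}.
$$

The supremum equals $(24/e)\,\delta y^{-1}e^{-y/48}$, which proves (d). ∎

*The case $T=\infty$.* Let $\sigma$ be the tagged patient's transplant time under the index strategy, and put $N(c)=P(M_\sigma\ge c)$. The inclusion of lists gives $\sigma\le\hat\sigma$. Since $M_{\hat\sigma}\ge c$ almost surely on $\{\hat\sigma<\infty\}$,

$$
N(c)\ge\theta-\varepsilon_c. \tag{A.8}
$$

By Proposition 3.1 and $P(\sigma<\infty)\le\theta$, we have $J^I\ge-R\theta+\int_{-R}^RN(c)\,dc$. Hence

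$$
U(\theta)-J^I\le\int_{-R}^R\big[\min\{\theta,P(M\ge c)\}-N(c)\big]\,dc. \tag{A.9}
$$

Split the integral at $c_-=m(\theta+\delta)$ and $c_+=m(\theta-\delta)$.

For $c>c_+$ we have $\varepsilon_c\ge\theta-p\ge\delta$, so $EQ\le1/\delta$ by (a). By (b), the integral over $[c,R]$ is at most

$$
E[(M-c)^+-(M_\sigma-c)^+]\le\frac L{\tau\delta}.
$$

Let $c\downarrow c_+$.

For $c_-\le c<c_+$, use (A.8) and (c) with $x=c_+-c$. This part is at most

$$
\delta\Delta(\delta)+2\sqrt{L\Delta(\delta)/\tau}\le2\delta\Delta(\delta)+\frac L{\tau\delta}.
$$

For $c<c_-$, use (A.8), (c) and (d) with $x=c_--c$. This part is at most

$$
\frac L{\tau\delta}\Big(\int_0^{48}y^{-1/2}dy+\int_{48}^\infty9y^{-1}e^{-y/48}dy\Big)\le\frac{18L}{\tau\delta}.
$$

Adding the three parts proves the theorem for $T=\infty$.

*The case $T<\infty$.* Inequality (A.9) still holds. The inequality $\sigma\le\hat\sigma$ can fail only if $T\le\hat\sigma<\infty$, which requires $\zeta>T$. So (A.8) loses at most $P(\zeta>T)$, and the bound over $[c_+,R]$ loses at most $(R-c_+)P(\zeta>T)$. The total correction is at most $2RP(\zeta>T)$.

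Failure also requires $c\le c_T:=\max_i\mu_i(T)$, since the index after $T$ equals the frozen gain. If $g=c_--c_T>0$, no correction is needed above $c_T$. For $c\le c_T$, monotonicity of $N$ and (d), applied at levels decreasing to $c_T$, give $\theta-N(c)\le9L/(g\tau\delta)$. Integrating over a range of length at most $2R$ completes the proof. ∎

### Proof of Corollary 4.2

For $T=\infty$, minimize over $\delta$ in Theorem 4.1. For $T<\infty$, right-continuity of $m$ gives $\delta_1\in(0,1]$ with $m(\theta+\delta_1)>\max_i\mu_i(T)$. Apply the theorem with $\delta\delta_1$ in place of $\delta$, and minimize over $\delta\le1$. In both cases the loss is $O(r(\tau))$.

Taking $\delta=x\tau^{-1/2}$ shows that $\limsup\tau^{1/2}r(\tau)\le x\Delta(0+)+1/x$ for every $x>0$. Thus $r(\tau)=O(\tau^{-1/2})$, and $r(\tau)=o(\tau^{-1/2})$ away from corners.

The monotone function $m$ is differentiable almost everywhere. At such points $\Delta(\delta)=O(\delta)$, and we take $\delta=\tau^{-1/3}$. If $U$ is affine near $\theta$, take a small fixed $\delta$. If $\Delta(\delta)\asymp\delta^\beta$, the two terms of $r(\tau)$ balance at $\delta\asymp\tau^{-1/(2+\beta)}$.

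The lower bounds on the loss are given by Theorem 3.3. ∎

### Proof of Theorem 4.4

Here $\Delta(\delta)\asymp\delta$, so the first inequality follows from Theorem 3.3(1).

For the last inequality, fix $\delta$ so small that $[c_-,c_+]$ lies within $\gamma/2$ of $c^*$, and above $\max_i\mu_i(T)$ if $T$ is finite. The parts of (A.9) outside this interval are $O(1/\tau)$, as shown above. Inside it, $p=P(M\ge c)$, so the integrand is at most $\min(\varepsilon,\ell)$.

Fix such a $c$. Let $\psi(t)$ be the probability that every organ in $(0,t]$ finds a patient with index above $c+at$ on the $c$-list. This function is nonincreasing.

A tagged trajectory as in Definition 4.3(3) has index at most $c+at$ on $[\sigma_c,\sigma_c+t]$, for $t\le t_0$. That patient is still untransplanted at $\sigma_c+t$ with probability at least $\psi(t)$. By (A.6),

$$
EQ\ge\tau\pi_0\int_0^{t_0}\psi(t)\,dt .
$$

For any trajectory with $M>c$, let $Y$ be the minimum of $(M-c)/(3a)$, $t_0$, and half the shortest sojourn in a live state. The density of $M$ is bounded near $c$, and the expected number of sojourns is at most $1/b$. Hence $P(M>c,\ Y\le t)\le Kt$ for all $t$, uniformly in $c$.

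Somewhere the index exceeds $c+2aY$. By the Lipschitz condition, it exceeds $c+aY$ throughout an interval of length $Y$. A patient who is never transplanted must be outranked at every organ arrival in that interval. Given the trajectory, this has probability at most $\psi(Y)$. Since $\psi$ is nonincreasing,

$$
\ell\le E[\psi(Y);M>c]\le K\int_0^{t_0}\psi(t)\,dt\le \frac{K\,EQ}{\pi_0\tau}.
$$

Lemma A.2(a) now gives $\varepsilon\ell\le K/\tau$. Also $|\ell-\varepsilon|=|p-\theta|\ge\kappa|c-c^*|$. Therefore

$$
\min(\varepsilon,\ell)\le K\min\Big\{\tau^{-1/2},\ \frac1{\tau|c-c^*|}\Big\},
$$

whose integral over $[c_-,c_+]$ is $O(\tau^{-1}\log\tau)$. ∎

### Proof of Theorem 5.1

Averaging the transplant decisions over the patients who arrive by time $t$ gives a feasible randomized rule for one patient. Hence $J^*\le U$.

Conversely, take any feasible rule for one patient, and let $0<u<T$. By the simulation argument in the proof of Proposition 3.1, we may assume that it transplants no later than $T-u$, at a cost of at most $Lu$.

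Each patient follows this rule, and at the prescribed time files a request for the prescribed type. Requests of each type are served in order of filing and expire after $u$ units of time. If the requester has died, the organ clears the request and is declined.

Simulating fictitious arrivals before time $0$ makes the queues stationary, and affects only finitely many requests in expectation. Requests of type $j$ then form a Poisson process with some rate $\lambda_j\le\rho_j=\theta_j\tau$.

We use the classical calculation for this queue (see Barrer, 1957). Let $\pi$ be the stationary density on $(0,u)$ of the age of the oldest request. Equating the rates of upcrossings and downcrossings of level $x$ gives

$$
\pi(x)=\rho_j\int_x^u\pi(v)e^{-\lambda_j(v-x)}\,dv+\pi(u-)e^{-\lambda_j(u-x)}.
$$

Thus $\pi'=(\lambda_j-\rho_j)\pi\le0$, and requests of type $j$ expire at rate $\pi(u-)\le1/u$.

An expiry costs at most $B$. For any other request, the delay costs at most $B'u$, plus $2B$ if a transition occurs within time $u$ of filing. Hence

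$$
J^*\ge U-2Lu-\frac{BN_o}{\tau u}.
$$

Take $u=\sqrt{BN_o/(2L\tau)}$. ∎
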